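# Recoverable Spectral Information in Correlated Gaussian Wishart Matrices whose Components Are Observed without Their Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The belief propagation algorithm for the eigenvalue distribution of a Wishart matrix reads only the squared components of the underlying $N\times p$ matrix. We ask what any algorithm can learn from these squares. The columns are independent centered Gaussian vectors with an unknown covariance matrix $M$, whose eigenvalues lie in a fixed compact interval of $(0,\infty)$, and estimates must be consistent uniformly in $M$. For $p=O(N^2/\log^{30}N)$, we find all continuous functionals of the eigenvalue distribution of $M$ that can be estimated. They are the functions of its first moment if $p$ is bounded, of its first two moments if $1\ll p=O(N)$, and of its first three moments if $p\gg N$. The fourth moment can be estimated once $p\gg N^2$, so this range is sharp up to the logarithmic factor. In particular, when $p/N$ tends to a positive constant, no function of the squares recovers the Wishart eigenvalue distribution uniformly in $M$.

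## I. Introduction

The eigenvalues of a large Wishart matrix are governed by those of the covariance matrix of its columns. Marčenko and Pastur found the relation between the two distributions [1], and El Karoui inverted it to estimate the covariance spectrum from data [2]. Kong and Valiant showed that, in dimension $N$, the $j$th spectral moment can be estimated from $p\gg N^{1-2/j}$ columns, and the whole distribution from $N/\log N$ columns [3]. Shinzato treated components with Kronecker product correlations by replica analysis. He also proposed a belief propagation algorithm that requires no knowledge of the covariance [4].

This algorithm never looks at the sign of a component. It is therefore natural to ask how much of the eigenvalue distribution survives when the signs are erased. Identifiability suggests that little is lost. Abas showed that absolute moments determine a Gaussian correlation matrix up to conjugation by signs, and hence determine its eigenvalues, provided that triangles span the cycle space of its graph [5]. Similar cycle structures are used to learn determinantal processes [6]. We know of no previous study of how many unsigned columns are needed to estimate a spectral quantity as $N\to\infty$.

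We answer this question for independent Gaussian columns, in the worst case over covariance matrices with eigenvalues in a fixed positive interval. For $p\asymp N$, exactly two moments survive. A third appears when $p\gg N$, and nothing further appears as long as $p=O(N^2/\log^{30}N)$. Thus the fourth moment, for which $p\gg\sqrt N$ suffices with signs, needs $N^{2+o(1)}$ columns without them.

The lower bound compares random covariance matrices with matching moments. Fanizza, O'Donnell, and Wadhwa recently used this classical strategy to obtain nearly quadratic lower bounds for the spectrum of a quantum state [7]. They match more moments as the exponent approaches two, whereas three suffice here. Bounds on mixtures in terms of cumulants were developed by Schramm and Wein [8] and by Rush et al. [9]. Such series can diverge [10], and we truncate ours with a Poincaré inequality. We also use the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel [11].

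Section II describes the model and states the result. Section III studies the likelihood of the squared components. Section IV constructs covariance ensembles that the squares cannot distinguish. Section V completes the proof and gives applications, and Section VI lists what remains open. Two calculations are placed in the appendices.

## II. Eigenvalue distributions and unsigned components

### A. Recoverable functionals

Let $X=\{x_{i\mu}/\sqrt N\}\in\mathbf R^{N\times p}$, where the vectors $\vec x_\mu=(x_{i\mu})_{i\le N}$ are independent with law $\mathcal N(0,M)$. This is the Gaussian Kronecker model of [4] with $\Theta=I_p$. The eigenvalues of $M$ lie in a fixed interval $\mathcal I=[s_{\min},s_{\max}]$, where $0<s_{\min}<s_{\max}$, and its eigenvectors are arbitrary. We write $\nu_M$ and $\rho(\lambda|X)$ for the eigenvalue distributions of $M$ and $XX^{\rm T}$, and put $m_j(\nu)=\int s^j\,d\nu$.

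Fix a sequence $p=p(N)\ge1$. Let $\psi$ be a weakly continuous real functional on the probability measures on $\mathcal I$. We call $\psi$ *recoverable* if there are functions $\hat\psi_N$ of the array $\{x_{i\mu}^2\}$ such that
$$
\sup_M\ \mathbb P\big(|\hat\psi_N-\psi(\nu_M)|>\delta\big)\longrightarrow0\qquad\text{for every }\delta>0 .
$$
There is no restriction on computation time.

### B. Previous studies

The belief propagation equations of [4], at spectral parameter $\zeta$, are
$$
\chi_{wi}=\Big(\zeta+\frac1N\sum_\mu x_{i\mu}^2\chi_{u\mu}\Big)^{-1},\qquad
\chi_{u\mu}=\Big(\frac1N\sum_i x_{i\mu}^2\chi_{wi}-1\Big)^{-1}.
$$
The proposed Green's function is $N^{-1}\sum_i\chi_{wi}$. Let $p/N\to\alpha\in(0,\infty)$, and expand the solution with $\chi_{wi}\sim1/\zeta$ to order $\zeta^{-3}$. The resulting second moment is
$$
\frac1N\sum_i\Big(\frac1N\sum_\mu x_{i\mu}^2\Big)^2+\frac1N\sum_\mu\Big(\frac1N\sum_i x_{i\mu}^2\Big)^2
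=\frac{\alpha^2}N\sum_iM_{ii}^2+\alpha m_1^2+o_{\mathbb P}(1).
$$
The true second moment of $\rho(\lambda|X)$ is $\alpha^2m_2+\alpha m_1^2+o_{\mathbb P}(1)$. The algorithm therefore misses the term $\alpha^2N^{-1}\sum_{i\ne j}M_{ij}^2$, and it is not valid for general correlations. The following theorem says how far it could be repaired without using the signs.

### C. Main result

**Theorem.** *In the model of Section II A, the following hold.*

*(a) The moment $m_j$ is recoverable whenever $p/N^{j-2}\to\infty$.*

*(b) Suppose that $p=O(N^2/\log^{30}N)$, and let $k\in\{1,2,3\}$ be the largest integer such that $p/N^{k-2}\to\infty$. A continuous functional is recoverable if and only if it is a function of $m_1,\dots,m_k$.*

## III. Likelihood of the unsigned components

### A. Generating function

For a power series $f=\sum_{\mathbf n}f_{\mathbf n}z^{\mathbf n}$ in $z_1,\dots,z_N$, put
$$
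\|f\|_R^2=\sum_{\mathbf n}R^{2|\mathbf n|}|f_{\mathbf n}|^2 .
$$
Let $H$ be the Hilbert space of real series without constant term, with norm $\|\cdot\|_9$. Tensor powers of $H$ carry their Hilbert norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ denote the operator and Frobenius norms.

With $Z={\rm diag}(z_1,\dots,z_N)$, define
$$
F_A(z)=\det(I-AZ)^{-1/2}.
$$
For $0<a\le1$, let $\mathcal K_a$ be the convex set of real symmetric matrices with zero diagonal such that
$$
\|A\|\le\epsilon,\qquad \sum_{i,j}A_{ij}^4\le1,\qquad \max_{i,j}|A_{ij}|\le a .
$$
Here $\epsilon$ is a sufficiently small absolute constant. The following estimates are proved in Appendix A.

**Lemma 1.** *There is an absolute constant $C$ such that, for $A,A'\in\mathcal K_a$,*
$$
\|F_A\|_{18}\le C,\qquad \|F_A-F_{A'}\|_{18}\le Ca\|A-A'\|_{\rm F}.
$$

### B. One column

Let $\gamma$ be the standard Gaussian measure on $\mathbf R^N$. Let $L_A$ be the density of $\mathcal N(0,I+A)$ with respect to $\gamma$, averaged over all sign changes of the coordinates. It is the likelihood ratio for the squares of one column. Using the Hermite polynomials, define a linear map $J$ by
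$$
Jz^{\mathbf n}=\prod_i\frac{{\rm He}_{2n_i}(x_i)}{(2n_i-1)!!}.
$$

**Lemma 2.** *For $A\in\mathcal K_a$, we have $L_A=JF_A$. Moreover, for $f\in H$,*
$$
\int Jf\,d\gamma=0,\qquad \int\frac{(Jf)^2}{L_A}\,d\gamma\le C\|f\|_9^2 .
$$

*Proof.* The first assertion is the classical expansion of the multivariate gamma law [12]. To verify it, note that the Hermite coefficients of the Gaussian density are the Taylor coefficients of $e^{y^{\rm T}Ay/2}$. Averaging over signs keeps those that are even in every coordinate. Substituting $y_i=\sqrt{z_i}\,g_i$ and averaging over $g\sim\gamma$ identifies them with the coefficients of $F_A$ divided by $\prod_i(2n_i-1)!!$.

Orthogonality gives $\int Jf\,d\gamma=0$. Since $(2n)!/((2n-1)!!)^2\le2^n$, it also gives $\|Jf\|_{L^2}\le\|f\|_{\sqrt2}$ for every series $f$.

The Ornstein–Uhlenbeck operator $U_\eta$ multiplies $Jz^{\mathbf n}$ by $\eta^{2|\mathbf n|}$. The inequalities of Nelson and Borell [13] state that
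$$
\|U_{1/\sqrt3}h\|_{L^4}\le\|h\|_{L^2},\qquad
\|U_{1/\sqrt6}h\|_{L^{-2}}\ge\|h\|_{L^{1/2}},
$$
the second for $h>0$. The first yields $\|Jf\|_{L^4}\le\|f\|_{3\sqrt2}$. For a probability density $h$, Hölder's inequality gives $\|h\|_{L^{1/2}}\ge\|h\|_{L^2}^{-2}$. Since $L_A=U_{1/\sqrt6}L_{6A}$, we obtain
$$
\|1/L_A\|_{L^2}\le\|L_{6A}\|_{L^2}^2\le\|F_A\|_{6\sqrt2}^2\le C .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

### C. Many columns with a random covariance

Consider random matrices $A_\tau\in\mathcal K_a$, $0\le\tau\le1$, with two properties.

- (i) Each $A_\tau$ is a $C$-Lipschitz function, in Frobenius norm, of a variable that satisfies the Poincaré inequality ${\rm Var}\,h\le(C/N)\mathbb E|\nabla h|^2$.
- (ii) Almost surely, $\|A_\tau-A_{\tau'}\|_{\rm F}\le C\sqrt N|\tau-\tau'|$.

Let $P_\tau$ be the law of $\{x_{i\mu}^2\}$ when $M=I+A_\tau$ is drawn once and used for all $p$ columns. Put $Y_\tau=F_{A_\tau}-1\in H$, and let $\kappa_r\in H^{\otimes r}$ be its $r$th cumulant tensor. A dot denotes $d/d\tau$. Statements about derivatives of these Lipschitz paths hold for almost every $\tau$.

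**Lemma 3.** *For every $|\varphi|\le1$ and every integer $\bar r\ge1$,*
$$
\Big|\frac d{d\tau}\int\varphi\,dP_\tau\Big|\le\sum_{r=1}^{\bar r}(Cp)^{r/2}\|\dot\kappa_r\|+N\Big(\frac{Ca^2\bar rp}N\Big)^{(\bar r+1)/2}.\tag{1}
$$

*Proof.* We have $\int\varphi\,dP_\tau=\mathbb E\Phi(Y_\tau)$, where
$$
\Phi(y)=\int\varphi\prod_{\mu=1}^p\big(1+Jy(\vec x_\mu)\big)\,d\gamma^{\otimes p}.
$$
Fix $A\in\mathcal K_a$ and a symmetric tensor $\Psi\in H^{\otimes r}$. Then $\langle\nabla^r\Phi(F_A-1),\Psi\rangle$ is the expectation under $(L_A\gamma)^{\otimes p}$ of
$$
\varphi\cdot r!\sum_{S\subset\{1,\dots,p\},\,|S|=r}\frac{(J^{\otimes r}\Psi)(\vec x_S)}{\prod_{\mu\in S}L_A(\vec x_\mu)} .
$$
Each summand has mean zero in each of its variables, so the summands are orthogonal. The operator bound in Lemma 2 passes to tensor powers. Hence
$$
\|\nabla^r\Phi(Y_\tau)\|^2\le r!\,(Cp)^r.\tag{2}
$$

Now fix $\tau$. Choose a polynomial $\Pi$ of degree at most $\bar r$ such that $\mathbb E\nabla^r\Pi(Y_\tau)=\mathbb E\nabla^r\Phi(Y_\tau)$ for $1\le r\le\bar r$. Its coefficients are found successively, starting from the top degree. Comparing homogeneous terms in $h$ in the identity
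$$
\frac d{d\tau}\mathbb Ee^{\langle h,Y_\tau\rangle}=\sum_{r\ge1}\frac{\langle\dot\kappa_r,h^{\otimes r}\rangle}{r!}\,\mathbb Ee^{\langle h,Y_\tau\rangle}
$$
shows that, with $\Pi$ held fixed,
$$
\frac d{d\tau}\mathbb E\Pi(Y_\tau)=\sum_{r=1}^{\bar r}\frac1{r!}\big\langle\dot\kappa_r,\mathbb E\nabla^r\Pi(Y_\tau)\big\rangle .
$$
By (2), this is bounded by the sum in (1).

By Lemma 1 and (i), $Y_\tau$ satisfies a Poincaré inequality with constant $\ell^2$, where $\ell=Ca/\sqrt N$. By (ii), $\|\dot Y_\tau\|\le CN\ell$. The first $\bar r$ derivatives of $\Phi-\Pi$ have mean zero, so $\bar r$ applications of the Poincaré inequality give
$$
\big|\mathbb E\langle\dot Y_\tau,\nabla(\Phi-\Pi)(Y_\tau)\rangle\big|\le CN\ell^{\bar r+1}\big(\mathbb E\|\nabla^{\bar r+1}\Phi(Y_\tau)\|^2\big)^{1/2}.
$$
By (2), this is bounded by the last term of (1). ∎

## IV. Cumulant analysis

### A. An ensemble of covariance matrices

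Fix $k\in\{1,2,3\}$, an integer $q$, and a smooth path $\beta(\tau)\in[-\epsilon_0,\epsilon_0]^q$, where $\epsilon_0<\epsilon/8$ is a sufficiently small absolute constant. Assume that
$$
\sum_i\beta_i=0,\qquad \sigma^2:=\frac1q\sum_i\beta_i^2>0,\qquad \sum_i\beta_i^j\ \text{ is constant in $\tau$ for }j\le k.\tag{3}
$$
In this section, $N$ is a multiple of $q$, and the constants $C,c>0$ may depend on the path.

Let $B=O\,({\rm diag}\,\beta\otimes I_{N/q})\,O^{\rm T}$, with $O$ Haar distributed on $SO(N)$. Let $\xi_i$ be standard Gaussians, independent of one another and of $O$. For a parameter $v>0$, set
$$
d_i=1+\sqrt{v/N}\,\xi_i,\qquad \tilde A_{ij}=d_id_jB_{ij}\quad(i\ne j),\qquad \tilde A_{ii}=0 .
$$

We use the following form of the Weingarten formula [14]. The mean of a product of $n\le N$ entries of $B$ is a linear combination, with coefficients independent of $N$, of products of traces ${\rm Tr}\,B^j$ divided by
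$$
\prod_{(i,j)\in\Lambda}(N+2j-i-1),\tag{4}
$$
where $\Lambda$ runs over the Young diagrams with $n$ boxes. Consequently, joint cumulants of entries of $B$ or $\tilde A$ are polynomials in $(\beta,v)$ whose coefficients are rational in $N$.

We regard a list of entries as a multigraph, and call it *even* if all its degrees are even. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $b$ be a fixed loopless multigraph with $n$ edges. Let $\kappa_b$ be the joint cumulant of the corresponding entries of $B$, or of $\tilde A$. Then $\kappa_b=0$ unless $b$ is even. Uniformly for bounded $(\beta,v)$, we have $\kappa_b=O(N^{1-n})$, and $\kappa_b=O(N^{-n})$ if $b$ is disconnected.*

These polynomials have bounded degree, so the same estimates hold for their coefficients and derivatives.

We now choose $v$. Call $\{12,12,13,13\}$, or any relabeling of it, a *doubled path*. By Lemma 4 and rationality, its cumulant for $B$ is $c_4(\beta)N^{-3}+O(N^{-4})$ for some polynomial $c_4$. Also, $\mathbb EB_{12}^2=N\sigma^2/((N-1)(N+2))$ and ${\rm Var}\,d_1^2=4v/N+O(N^{-2})$. Its cumulant for $\tilde A$ is therefore
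$$
{\rm Cov}(\tilde A_{12}^2,\tilde A_{13}^2)=\big(c_4(\beta)+4v\sigma^4\big)N^{-3}+O(N^{-4}).
$$
Choose a smooth $v(\tau)>0$ for which $c_4+4v\sigma^4$ is constant. The factors $d_i$ were introduced to permit this cancellation.

From now on, $\kappa_b$ refers to $\tilde A$. We claim that
$$
\dot\kappa_b=O(N^{-n})\qquad\text{if $b$ is a doubled path or $n\le k$.}\tag{5}
$$
The first case follows from the choice of $v$. In the second case, $n\le3$ and the entries are centered, so $\kappa_b$ is a moment. It is the product of a moment of $B$, which is $O(N^{1-n})$ and constant by (3), and a polynomial in $v/N$, whose derivative is $O(1/N)$.

To apply Lemma 3, we truncate. Clip each $d_i$ to $[0,2]$ in the definition of $\tilde A$, and let $A_\tau$ be the nearest point of $\mathcal K_a$ to the resulting matrix in Frobenius norm. Both operations are contractions. Thus (i) follows from the Poincaré inequalities for $O$ [15] and for $d$. Property (ii) holds because $\dot d_i=(d_i-1)\dot v/(2v)$ is bounded wherever $d_i$ is not clipped.

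The matrices $A_\tau$ and $\tilde A$ agree, together with their derivatives, on the event
$$
\mathcal G=\Big\{\max_i|d_i-1|<1,\quad\max_{i,j}|B_{ij}|<a/4,\quad\Big(\sum_{i,j}B_{ij}^4\Big)^{1/4}<1/4\Big\}.
$$
The map $O\mapsto B$ is $2\epsilon_0$-Lipschitz, and $\mathbb EB=0$. A 1-Lipschitz function on $SO(N)$ deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$ [15]. In particular, $\mathbb E\sum B_{ij}^4$ is at most an absolute constant times $\epsilon_0^4$. It follows that
$$
\mathbb P(\mathcal G^c)\le CN^2e^{-cNa^2}.\tag{6}
$$

**Proposition.** *Take $a=N^{-1/2}\log^3N$. Then $\|A_\tau-B\|\to0$ in probability for each $\tau$. If $p=O(N^2/\log^{30}N)$, then for all large multiples $N$ of $q$,*
$$
\|P_\tau-P_{\tau'}\|_{\rm TV}\le C|\tau-\tau'|\sqrt{p/N^{k-1}}.\tag{7}
$$

The first assertion follows from (6), because $\max_i|d_i-1|$ and $\max_i|B_{ii}|$ tend to zero in probability. The rest of this section proves (7).

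### B. Counting powers of $N$

For a multigraph $\Gamma$, write $\tilde A_\Gamma=\prod_{e\in\Gamma}\tilde A_e$.

**Lemma 5.** *Let $\Gamma_1,\dots,\Gamma_r$ be fixed nonempty loopless even multigraphs whose edges together cover $V$ vertices. Then*
$$
\frac d{d\tau}\kappa(\tilde A_{\Gamma_1},\dots,\tilde A_{\Gamma_r})=O\big(N^{(3-k)/2-r-V/2}\big).
$$

*Proof.* Superpose the graphs, keeping their edges distinct. Suppose that the result has $D$ edges and $n_c$ components, and put $\delta=V-2n_c\ge0$.

By the Leonov–Shiryaev formula [16], the cumulant equals $\sum_\pi\prod_{b\in\pi}\kappa_b$. Here $\pi$ runs over the partitions of the edges that are *indecomposable*: no proper nonempty union of blocks is a union of some of the $\Gamma_s$. Only partitions into even blocks contribute.

Fix $\pi$ and the block $b_0$ that is differentiated. By Lemma 4, this term is $O(N^{e-r-V/2})$, where
$$
e=|\pi|-D+r+V/2 .
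$$
The indicator vectors of the $\Gamma_s$ and of the blocks lie in the cycle space over $\mathbf F_2$, which has dimension $D-V+n_c$. By indecomposability, they satisfy exactly one nontrivial linear relation. Hence $r+|\pi|-1\le D-V+n_c$, that is,
$$
e\le1-\delta/2 .
$$
This suffices if $\delta\ge k-1$. It also suffices if Lemma 4 or (5) provides an extra factor $1/N$.

We may thus assume that $\delta\le k-2$, that all blocks are connected, that $|b_0|\ge k+1$, and that $b_0$ is not a doubled path. Join each $\Gamma_s$ to the components that it meets. This bipartite graph is connected by indecomposability, so it has at least $r+n_c-1$ incidences. Each incidence accounts for at least two edges. Therefore $\eta:=D-2(r+n_c-1)\ge0$, and
$$
e=1+\frac12\Big(\delta-\eta-\sum_{b\in\pi}(|b|-2)\Big).
$$
If $\delta=0$, this gives $e\le(3-k)/2$, as required.

In the remaining case, $\delta=1$ and $k=3$. The required bound can then fail only if $\eta=0$, $|b_0|=4$, and all other blocks are double edges. The block $b_0$ has at most three vertices and is not a doubled path, so it is a quadruple edge. Thus every block lies in a single class of parallel edges, and the bipartite graph joining the $\Gamma_s$ to these classes is connected.

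Since $\eta=0$, there are exactly $r+n_c-1$ incidences with components, each of them a double edge. The new bipartite graph therefore also has $r+n_c-1$ incidences. But one component has three vertices, so there are at least $n_c+1$ classes. A connected graph would need at least $r+n_c$ incidences, which is a contradiction. ∎

### C. Summation over all degrees

View $\kappa_r$ as a power series in $rN$ variables, and let $\kappa_{r,D}$ be its part of total degree $D$. This part vanishes unless $D\ge2r$. Define $\tilde\kappa_{r,D}$ in the same way from $\tilde A$.

The coefficient of $z^{\mathbf n}$ in $F_{\tilde A}$ is a fixed linear combination of monomials $\tilde A_\Gamma$ in which vertex $i$ has degree $2n_i$. For fixed $r$ and $D$, there are $O(N^V)$ coefficients involving $V$ vertices. Hence Lemma 5 gives
$$
g(N):=\|\dot{\tilde\kappa}_{r,D}\|^2=O_{r,D}(N^{-\theta}),\qquad\theta=2r+k-3\ge0.\tag{8}
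$$
We control the dependence on $r$ and $D$ by the method of [11].

**Lemma 6.** *For $a=N^{-1/2}\log^3N$, large $N$, and $r\le\log N$,*
$$
\|\dot\kappa_r\|\le(Cr)^{13r}N^{(3-k)/2-r}.
$$

*Proof.* We begin with two rough estimates that hold for every $a\le1$. Lemma 1 gives $\|Y\|_{18}\le C$ and $\|\dot Y\|_{18}\le C\sqrt N$. In the expression of an $r$th cumulant by moments, the absolute values of the coefficients sum to at most $r^r$. Passing from radius 18 to radius 9, we obtain
$$
\|\dot\kappa_{r,D}\|\le(Cr)^r2^{-D}\sqrt N.\tag{9}
$$

Next, for any matrix $A$, the degree-$j$ part of $F_A$ has norm at most $(9N\|A\|)^j$, by comparison with the series of $(1-9t\|A\|)^{-N/2}$. By Cauchy's estimate, its derivative has norm at most $(9N(\|A\|+\|\dot A\|))^j$. Before and after truncation, $\|A\|+\|\dot A\|\le C\sqrt N(1+|\xi|)^2$. The two matrices differ only on $\mathcal G^c$, so (6) and the Cauchy–Schwarz inequality give
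$$
\|\dot\kappa_{r,D}-\dot{\tilde\kappa}_{r,D}\|\le N^{CD}e^{-cNa^2}\qquad(D\le N).\tag{10}
$$

Let $N_D=C_1D^4$, where $C_1$ is a sufficiently large multiple of $q$. Taking $a=1$ in (9) and (10) yields
$$
g(N)\le(Cr)^{2r}4^{-D}N\qquad(N\ge N_D).\tag{11}
$$

Put $Q(x)=\prod_{i=1}^{2D}(1-i^2x^2)^{2D}$, so that $1/2\le Q\le1$ on $[0,1/N_D]$. The number of coefficients of a given type, up to relabeling, is a polynomial in $N$. Together with (4), this shows that $N^{8D^2+4D}Q(1/N)g(N)$ is a polynomial in $N$. By (8),
$$
h(x)=xQ(x)g(1/x)
$$
is therefore a polynomial of degree at most $13D^2$ that vanishes to order at least $\theta+1$ at zero.

Markov's inequality states that a polynomial $f$ of degree $n$ satisfies $\|f'\|_\infty\le2n^2N_D\|f\|_\infty$ on $[0,1/N_D]$. Inequality (11) bounds $h$ at the points $1/N$, whose gaps in this interval are at most $q/N_D^2$. If $C_1\ge676q$, Markov's inequality shows that $h$ varies by at most $\|h\|_\infty/2$ across a gap. Hence $\|h\|_\infty\le2(Cr)^{2r}4^{-D}$.

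Applying Markov's inequality $\theta+1\le3r$ times, and then Taylor's theorem, gives $|h(x)|\le(CD^8x)^{\theta+1}\|h\|_\infty$. Thus
$$
g(N)\le(CD)^{26r}4^{-D}N^{-\theta}\qquad(N\ge N_D).\tag{12}
$$

Finally, take $a=N^{-1/2}\log^3N$. Use (10) and (12) for $D\le\log^3N$, and (9) for larger $D$. For $r\le\log N$, the total contribution of (9) and (10) is at most $N^{-r}$. Since $\sum_DD^{26r}4^{-D}\le(Cr)^{26r}$, the lemma follows. ∎

*Proof of (7).* Put $u=\sqrt p/N=O(\log^{-15}N)$ and $\bar r=\lfloor\log N\rfloor$. By Lemma 6, the right side of (1) is at most
$$
N^{(3-k)/2}\sum_{r=1}^{\bar r}(Cr^{13}u)^r+N\big(Cu\log^{7/2}N\big)^{\bar r+1}.
$$
For large $N$, we have $C\bar r^{13}u\le1/2$, so the sum is $O(u)$. The last term is at most $1/N\le u$. Integration in $\tau$ gives (7). ∎

## V. Proof of the theorem and applications

### A. Recovering the moments

The column sums $S_\mu=\sum_ix_{i\mu}^2$ are independent, and their $j$th cumulant is $2^{j-1}(j-1)!\,Nm_j(\nu_M)$. Let $\hat m_j$ be their $j$th empirical cumulant divided by $2^{j-1}(j-1)!\,N$. Every moment of $(S_\mu-\mathbb ES_\mu)/\sqrt N$ is bounded uniformly in $M$ and $N$. Chebyshev's inequality for the empirical moments therefore gives
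$$
\hat m_j-m_j(\nu_M)=O_{\mathbb P}\big(N^{j/2-1}p^{-1/2}\big)
$$
uniformly in $M$. This proves (a).

A continuous functional that depends only on $m_1,\dots,m_k$ is a continuous function on the compact convex set of possible moment vectors. Evaluating it at the nearest point to $(\hat m_1,\dots,\hat m_k)$ proves the sufficiency in (b).

### B. Excluding all other functionals

Let $\psi$ be recoverable. By the definition of $k$, we have $p=O(N^{k-1})$ along a subsequence.

*Step 1: changes within a short interval.* Let $\mathcal J$ be a closed interval in the interior of $\mathcal I$, of length at most $\epsilon_0s_{\min}/2$. Let $\nu_0,\nu_1$ be probability measures on $\mathcal J$ with smooth positive densities and the same first $k$ moments. We claim that
$$
\psi\big(w\nu_0+(1-w)\omega\big)=\psi\big(w\nu_1+(1-w)\omega\big)\tag{13}
$$
for every $0<w<1$ and every probability measure $\omega$ on $\mathcal I$.

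Let $s_i(\tau)$, $1\le i\le q$, be the $i/q$ quantile of $(1-\tau)\nu_0+\tau\nu_1$. These points are smooth in $\tau$, and their first $k$ empirical moments are within $O(1/q)$ of the common values $m_1,\dots,m_k$.

Replace $s_i$ by $s_i+\sum_{l=1}^ku_ls_i^{l-1}$. At $u=0$, the Jacobian of the first $k$ moments with respect to $u$ has entries $jq^{-1}\sum_is_i^{j+l-2}$. This is a Hankel moment matrix with rescaled rows, and it is uniformly invertible for large $q$. The implicit function theorem gives a smooth $u(\tau)=O(1/q)$ that makes the first $k$ moments exact. Let $\nu_\tau^q$ be the empirical measure of the corrected points. For large $q$, they lie in the interior of $\mathcal I$, and $\beta_i=s_i/m_1-1$ is a path of the kind required in Section IV A.

Take $M$ to be block diagonal. Its first block is $m_1(I+A_\tau)$, of size $q\lfloor wN/q\rfloor$. Its second block is deterministic and independent of $\tau$, with eigenvalues in $\mathcal I$ whose distribution tends to $\omega$. By the Proposition, the spectrum of $M$ lies in $\mathcal I$ with probability tending to one, and $\nu_M\to w\nu_\tau^q+(1-w)\omega$ in probability. Hence $\hat\psi_N$ converges in probability to $\psi(w\nu_\tau^q+(1-w)\omega)$.

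If these limits differed at $\tau$ and $\tau'$, the total variation distance between the two observations would tend to one. Along our subsequence, (7) bounds that distance by $C|\tau-\tau'|$. The limit is therefore locally constant in $\tau$, and so it is constant. Letting $q\to\infty$ proves (13).

*Step 2: arbitrary changes.* Let $\nu_0,\nu_1$ be any probability measures on $\mathcal I$ with the same first $k$ moments. Contract both slightly toward the midpoint, convolve both with the same narrow smooth kernel, and mix in a little of the uniform measure. These operations preserve equality of the moments. By continuity of $\psi$, we may thus assume that the two densities are smooth, positive, and equal near the endpoints.

Their difference annihilates polynomials of degree at most $k$. It therefore equals $f^{(k+1)}$ for a smooth $f$ with compact support in the interior of $\mathcal I$. Using a partition of unity, write $f=\sum_jf_j$, with each $f_j$ supported in an interval of the kind allowed in Step 1.

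Starting from the density of $\nu_0$, add the functions $f_j^{(k+1)}/n$ in turn, and perform this cycle $n$ times. Every intermediate density is within $O(1/n)$ of the segment joining the two densities, so it is positive for large $n$. Each addition changes the measure in one short interval and preserves its mass and first $k$ moments there. By (13), no addition changes $\psi$. Hence $\psi(\nu_0)=\psi(\nu_1)$, and the theorem is proved. ∎

### C. Applications: the Wishart spectrum and its inverse moments

Under the assumptions of part (b), a statistic $N^{-1}{\rm Tr}f(M)$ with continuous $f$ is recoverable exactly when $f$ is a polynomial of degree at most $k$ on $\mathcal I$. Indeed, $f$ must be annihilated by every signed measure that annihilates those polynomials.

Now let $p/N\to\alpha\in(0,\infty)$, so that $k=2$. The first two moments of $\rho(\lambda|X)$ can be estimated in $O(Np)$ operations from $\hat m_1$ and $\hat m_2$. This restores the term that belief propagation misses. However, the Marčenko–Pastur theorem [1] gives, uniformly in $M$,
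$$
\frac1N{\rm Tr}(XX^{\rm T})^3=\alpha^3m_3+3\alpha^2m_1m_2+\alpha m_1^3+o_{\mathbb P}(1),
$$
and this limit is not a function of $m_1,m_2$. Since $\|XX^{\rm T}\|$ is bounded with probability tending to one, no function of the squares approximates $\rho(\lambda|X)$ weakly, uniformly in $M$. The same is then true for any larger class of Kronecker models.

For $\alpha>1$, the quantities used in [4] for portfolio optimization are asymptotically
$$
\langle\lambda^{-1}\rangle=\frac{\langle s^{-1}\rangle}{\alpha-1},\qquad
\langle\lambda^{-2}\rangle=\frac{\langle s^{-1}\rangle^2}{(\alpha-1)^3}+\frac{\langle s^{-2}\rangle}{(\alpha-1)^2},
$$
where the averages on the right are over $\nu_M$. For $h>0$, the measures $\frac14\delta_s+\frac34\delta_{s+2h}$ and $\frac34\delta_{s+h}+\frac14\delta_{s+3h}$ have the same first two moments. Both $\langle s^{-1}\rangle$ and $\langle s^{-2}\rangle$ are strictly larger for the former, because these functions have negative third derivatives. Thus neither quantity is recoverable, and neither is the minimal investment risk $1/(2\langle\lambda^{-1}\rangle)$.

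## VI. Summary and future work

For independent Gaussian columns and $p=O(N^2/\log^{30}N)$, we classified the continuous spectral functionals that can be estimated from unsigned components, uniformly over covariance matrices with eigenvalues in a fixed positive interval. The second moment is recoverable exactly when $p\to\infty$, and the third exactly when $p/N\to\infty$. The threshold for the fourth is $N^2$, up to a logarithmic factor.

Three questions remain. We have not determined whether the logarithmic factor can be removed. We also do not know whether all higher moments become recoverable at $p=N^{2+o(1)}$, since the estimator of Section V A uses $p\gg N^{j-2}$. Finally, our classification concerns the worst case over eigenvectors, and it may differ for restricted families of covariance matrices.

## Appendix A: Estimates for the generating function

We prove Lemma 1. Comparison of coefficients gives
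$$
\|f\|_1^2\le|f(0)|^2+\sum_l\|\partial_lf\|_1^2,\qquad
\|fg\|_R\le\|f\|_{\sqrt2R}\,\|g\|_{\sqrt2R}.\tag{A1}
$$
The second inequality holds because $\mathbf n$ has at most $2^{|\mathbf n|}$ decompositions as a sum of two multi-indices.

Since $F_A(36z)=F_{36A}(z)$, we may replace $A$ by $36A$ and prove the bounds at radius $1/2$. In this appendix, $\mathbb E$ is the uniform average over $|z_1|=\dots=|z_N|=1$, so that $\|f\|_1^2=\mathbb E|f|^2$.

Put $K=(I-AZ)^{-1}$ and $G=KA$. The matrix $G$ is complex symmetric, $\|G\|\le C\epsilon\le1/3$, and
$$
\partial_lG_{ij}=G_{il}G_{lj},\qquad\partial_l\log F_A=\tfrac12G_{ll}.
$$
The symmetric matrix $Q_{ij}=|G_{ij}|^2$ has row sums at most $1/9$, so $\|Q\|\le1/9$. Apply (A1) to $G_{ij}^2$ and sum over $j$. This gives
$$
\mathbb E(Q^2)_{ii}\le\sum_jA_{ij}^4+4\,\mathbb E(Q^3)_{ii}\le\sum_jA_{ij}^4+\tfrac49\,\mathbb E(Q^2)_{ii},
$$
and hence $\mathbb E(Q^2)_{ii}\le2\sum_jA_{ij}^4$. Applying (A1) to $G_{ij}$ gives $\mathbb E|G_{ij}|^2\le A_{ij}^2+\mathbb E(Q^2)_{ij}$. Since $Q^2$ is positive semidefinite and $A_{ii}=0$, we conclude that
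$$
\mathbb E|G_{ij}|^2\le Ca^2,\qquad\mathbb Ew^2\le C,\qquad\text{where } w=\Big(\sum_l|G_{ll}|^2\Big)^{1/2}.\tag{A2}
$$

The function $u=\log|F_A|^2$ has mean zero, and its gradient on the torus has length at most $w$. The identity $G(Z)-G(Z')=G(Z)(Z-Z')G(Z')$ shows that $w$ is $C\epsilon^2$-Lipschitz. The uniform measure on the torus is a $\sqrt{2\pi}$-Lipschitz image of $\gamma$. We can therefore apply the Gaussian inequality $\int e^{u-\int u\,d\gamma}d\gamma\le\int e^{\pi^2|\nabla u|^2/8}d\gamma$ of Maurey and Pisier [17], followed by Gaussian concentration for $w$. For small $\epsilon$, they give
$$
\|F_A\|_1^2=\mathbb Ee^u\le\mathbb Ee^{\pi^3w^2/4}\le C .
$$

Next, let $E$ be symmetric with zero diagonal. The derivative of $F_A$ in the direction $E$ is $F_AS/2$, where $S={\rm Tr}(EZK)$. With $W=KEK^{\rm T}$, we have
$$
\partial_lS=W_{ll},\qquad\partial_j\partial_lS=2G_{jl}W_{jl}.
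$$
The series $S$ has no constant or linear term, because $E_{ll}=0$. By (A1) and (A2),
$$
\|S\|_{1/\sqrt2}^2\le\sum_{j,l}\|\partial_j\partial_lS\|_{1/\sqrt2}^2\le4\sum_{j,l}\|G_{jl}\|_1^2\|W_{jl}\|_1^2\le Ca^2\|E\|_{\rm F}^2 .
$$
Another use of (A1) gives $\|F_AS\|_{1/2}\le Ca\|E\|_{\rm F}$. Integration along the segment from $A$ to $A'$ finishes the proof. ∎

## Appendix B: Cumulants of the entries

We prove Lemma 4. For $B$, estimates of this kind are familiar from Weingarten calculus [14]; we give a direct argument. Let $f_1,\dots,f_n$ be entries of positive powers of $B$, with diagonal entries regarded as loops. Invariance under conjugation by signs shows that their cumulant vanishes unless their graph is even. We prove both bounds for this larger family by induction on $n$. The case $n=1$ is clear.

Let $\partial_{st}$ be the derivative along rotations of the $(s,t)$ plane, and put $\{f,f'\}=\sum_{s<t}\partial_{st}f\,\partial_{st}f'$. For powers $S,S'$ of $B$, direct differentiation gives
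$$
\sum_{s<t}\partial_{st}^2S_{ij}=-2NS_{ij}+2\delta_{ij}{\rm Tr}\,S,\qquad
\{S_{ij},S'_{hl}\}=\sum\big[\delta_{ih}(SS')_{jl}-S_{jh}S'_{il}\big].
$$
The last sum has four terms, obtained by the exchanges $i\leftrightarrow j$ and $h\leftrightarrow l$. Integrate $\sum\partial_{st}^2f_1$ by parts against $\exp(\sum_{m\ge2}y_mf_m)$, divide by the mean of this exponential, and extract the coefficient of $y_2\cdots y_n$. Since traces are deterministic, we obtain
$$
2N\kappa(f_1,\dots,f_n)=\sum_{m=2}^n\kappa\big(\{f_1,f_m\},(f_{m'})_{m'\ne1,m}\big).\tag{B1}
$$
After the products are expanded by the Leonov–Shiryaev formula, the right side contains three kinds of terms:

1. cumulants of order $n-1$, in which two adjacent edges have been merged;
2. products of two cumulants with orders summing to $n$, one containing $S_{jh}$ and the other $S'_{il}$;
3. cumulants of order $n$ with the same powers of $B$ and indices in the same vertex set.

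The first two kinds are $O(N^{2-n})$ by induction. Take the maximum over the finite family of the third kind, and absorb it on the left of (B1). This proves the bound $O(N^{1-n})$.

Suppose now that the graph is disconnected. Terms of the third kind are $O(N^{1-n})$, as just shown. Terms of the first kind remain disconnected, so they are $O(N^{1-n})$ by induction. For the second kind there are two cases. If $ij$ and $hl$ lie in the same component, one of the two factors is disconnected, and the product is $O(N^{1-n})$. Otherwise, the factor containing $jh$ has exactly one edge leaving the component of $j$, so it is not even and vanishes. Thus (B1) gives $O(N^{-n})$.

Finally, condition on $d$. The law of total cumulance [16] gives
$$
\kappa_b(\tilde A)=\sum_\pi\kappa\big(d^{\,b'}:b'\in\pi\big)\prod_{b'\in\pi}\kappa_{b'}(B),\qquad d^{\,b'}=\prod_{ij\in b'}d_id_j,
$$
where $\pi$ runs over the partitions of the edges of $b$. By Wick's formula, the first factor is a sum over pairings that connect all the blocks. It is therefore $O(N^{1-|\pi|})$, while the product is $O(N^{|\pi|-n})$. If $b$ is disconnected, then either some block is disconnected, which gains a factor $1/N$, or the blocks split into two families with disjoint vertices, and the first factor vanishes. ∎

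## References

[1] V. A. Marčenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[2] N. El Karoui, Ann. Statist. **36**, 2757 (2008).

[3] W. Kong and G. Valiant, *Spectrum estimation from samples*, arXiv:1602.00061.

[4] T. Shinzato, *Asymptotic eigenvalue distribution of Wishart matrices whose components are not independently and identically distributed*, arXiv:1605.06840.

[5] O. Abas, *Random width and brightness*, arXiv:2609.26202, Theorem 10.1.

[6] J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet, *Learning determinantal point processes with moments and cycles*, ICML (2017).

[7] M. Fanizza, R. O'Donnell, and C. Wadhwa, *Spectrum estimation is almost as hard as tomography*, arXiv:2607.29680.

[8] T. Schramm and A. S. Wein, Ann. Statist. **50**, 1833 (2022).

[9] C. Rush, F. Skerman, A. S. Wein, and D. Yang, *Is it easier to count communities than find them?*, ITCS (2023).

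[10] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341, Section 2.4.

[11] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.

[12] A. S. Krishnamoorthy and M. Parthasarathy, Ann. Math. Statist. **22**, 549 (1951).

[13] E. Nelson, J. Funct. Anal. **12**, 211 (1973); C. Borell, Math. Z. **180**, 225 (1982).

[14] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006); B. Collins and S. Matsumoto, J. Math. Phys. **50**, 113516 (2009).

[15] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Chapter 5.

[16] V. P. Leonov and A. N. Shiryaev, Theory Probab. Appl. **4**, 319 (1959); D. R. Brillinger, Ann. Inst. Statist. Math. **21**, 215 (1969).

[17] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206**, 167 (1986).
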